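# Supermodular Bounds for 3D-Printing Backup at Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A firm can cover supply shortfalls with dedicated backups or with shared 3D-printing (3DP) capacity. He, Gupta and Vyas choose between the two using a supermodular lower bound on cost, whose accuracy is guaranteed only as capacity tends to zero. We ask how accurate a supermodular bound can be at all capacities. **Methodology/results:** For any joint distribution of yields and finite-mean demands, we construct a supermodular lower bound whose value at capacity $K$ is at least the true cost at capacity $(1+\kappa)K$. The parameter $\kappa$, assumed finite, depends only on newsvendor critical ratios and mean yields. For every $\kappa>1$, the factor $1+\kappa$ is the best that any supermodular function can guarantee. If demand never ties with the delivered newsvendor quantity, our bound dominates the earlier one; with ties, the earlier bound can fail. For independent suppliers, a second bound achieves the factor 18 when printing margins are equal, and $O(\log\log R)$ when they differ by a ratio of at most $R$. No absolute constant works for all $R$. Both bounds yield selection algorithms with guarantees on true operating cost, provided the firm installs the corresponding extra capacity. **Managerial implications:** Supermodular planning models need not be confined to small pilots. Their error can be offset by a capacity buffer that does not depend on the number of suppliers.

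**Key words:** 3D-printing, Supply chain resilience, Supermodular approximation, Effective bandwidth

## 1. Introduction

A printer can stand in for many suppliers, but its capacity is limited. Each product assigned to it may crowd out the others, which suggests that cost should be supermodular in the set of assigned products. This structure would let a firm select those products with simple combinatorial algorithms.

He et al. (2025) model this decision and find that supermodularity fails, because the firm adjusts its primary orders once it has a printer. Their remedy is to linearize cost at zero capacity. Their Theorem 5 states that the linearization is a supermodular lower bound whose error vanishes as the capacity $K$ tends to zero. The result gives no guarantee at the capacity that a firm actually buys. Indeed, the linearized savings grow in proportion to $K$, while the true savings are bounded.

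In this paper, we construct supermodular bounds that are accurate at every capacity. We call a lower bound $\alpha$-accurate if the cost that it predicts at capacity $K$ can be attained with capacity $\alpha K$. Such a bound overstates the savings from 3DP by a factor of at most $\alpha$.

Our contributions are the following.

- In Section 3, we give a $(1+\kappa)$-accurate supermodular bound under arbitrary dependence, with $\kappa$ defined in (3). It dominates the bound of He et al. under a no-ties condition, without which their bound can fail. We prove that $1+\kappa$ is exactly the optimal factor.
- In Section 4, we remove the dependence on $\kappa$ for independent suppliers. The factor is 18 for equal printing margins, at most 23 for margins within a ratio of 512, and $O(\log\log R)$ for ratio $R$. A common shock with $m$ states multiplies these factors by $m$. Some growth in $R$ is necessary, although we do not determine its exact order.
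- In Section 5, we use both bounds to select products, with guarantees for the original model under augmented capacity.

All proofs appear in Appendix A.

### 1.1. Additional Related Literature

The closest work is He et al. (2025), whose model we adopt. Their algorithm applies the local search of Feige et al. (2011) to the linearized objective, so its approximation ratio concerns that surrogate. We know of no earlier supermodular bound for this model with a guarantee at all capacities that is independent of the number of products.

Topkis (1998) and Chen et al. (2021) study when optimization preserves supermodularity, and our supermodularity proofs use Topkis's lattice argument. DeValve et al. (2023) analyze greedy flexibility design through a relaxation of submodularity. We instead retain exact supermodularity and relax capacity, following the resource augmentation approach of Kalyanasundaram and Pruhs (2000).

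Maxima of additive functions can be a factor $\Omega(\sqrt n)$ away from every submodular function (Badanidiyuru et al. 2012; see also Dobzinski et al. 2021). Our sharpness example builds on the disjoint-blocks construction in that literature. It adds a block of rarely demanded products to reach the exact constant.

Finally, Section 4 uses the effective bandwidths of Hui (1988), developed for stochastic load balancing by Kleinberg et al. (2000), Gupta et al. (2021), and Ibrahimpur and Swamy (2020). Our Lemma 3 adapts their overflow estimates to unequal margins. Our new step is to tie each product's bandwidth exponent to a single capacity price, in a way that yields supermodularity.

## 2. Model Setup

Product $j\in\mathcal N=\{1,\dots,n\}$ has demand $D_j\ge0$ and yield $s_j\in[0,1]$. An order of $q$ units delivers $qs_j$ units and leaves the shortfall $Z_j(q)=[D_j-qs_j]^+$. The unit costs of delivery, holding, dedicated backup, printing and lost sales are $c_j$, $h_j$, $c_j^{\rm DB}$, $c_j^{\rm 3DP}$ and $v_j$. Throughout, we impose the cost ordering of He et al., together with regularity conditions ensuring that optimal orders exist.

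**ASSUMPTION 1 (Standing Conditions).** *For each $j$, we have $0\le c_j<c_j^{\rm DB}<c_j^{\rm 3DP}<v_j$, $h_j\ge0$, $\mathbb E D_j<\infty$ and $(c_j+h_j)\mathbb E s_j>0$.*

Let $r_j=v_j-c_j^{\rm 3DP}$ be the printing margin. The expected costs of product $j$ with unlimited printing and with no printing are, respectively,
$$a_j(q)=\mathbb E\big[c_jqs_j+c_j^{\rm 3DP}Z_j(q)+h_j[qs_j-D_j]^+\big],\qquad u_j(q)=a_j(q)+r_j\mathbb E Z_j(q).$$
Let $\bar q_j$ be the smallest minimizer of $u_j$ on $[0,\infty)$, and write $U_j^0=u_j(\bar q_j)$ and $Z_j^0=Z_j(\bar q_j)$.

Given shortfalls $z\ge0$ and capacity $K$, the margin lost under the best printing decision is
$$\psi_K(z)=\min\Big\{\sum_j r_j(z_j-y_j):\ 0\le y\le z,\ \sum_jy_j\le K\Big\}.\tag{1}$$
Vectors indexed by a subset of $\mathcal N$ are padded with zeros. The cost of backing up a set $A$ by 3DP, denoted $U^{\rm 3DP}$ by He et al., is
$$U(A,K)=\min_{q\ge0}\Big\{\sum_{j\in A}a_j(q_j)+\mathbb E\,\psi_K\big((Z_j(q_j))_{j\in A}\big)\Big\}.\tag{2}$$
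The corresponding savings are $G(A,K)=\sum_{j\in A}U_j^0-U(A,K)$.

A product outside $A$ uses its dedicated backup, at a combined fixed and operating cost $B_j\ge0$. Before paying for printers, the firm therefore incurs
$$F(A,K)=\sum_{j\notin A}B_j+U(A,K).$$

Our guarantees depend on two parameters:
$$\kappa=\max_j\frac{v_j+h_j}{(c_j+h_j)\,\mathbb E s_j}>1,\qquad R=\frac{\max_jr_j}{\min_jr_j}.\tag{3}$$
For example, a newsvendor critical ratio of 80% with full yield gives $\kappa=5$.

### 2.1. Accuracy and the Taylor Bound

A set function $L$ is supermodular if $L(A)+L(A')\le L(A\cup A')+L(A\cap A')$ for all $A,A'$. For $\alpha\ge1$, we call $L$ **$\alpha$-accurate at capacity $K$** if
$$U(A,\alpha K)\le L(A)\le U(A,K)\qquad\text{for all }A\subseteq\mathcal N.\tag{4}$$
Savings are concave in capacity and vanish at zero (Lemma 1). Hence (4) also bounds the error at the same capacity:
$$G(A,K)\le\sum_{j\in A}U_j^0-L(A)\le\alpha\,G(A,K).\tag{5}$$

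The Taylor bound of He et al. is
$$L^{\rm HGV}(A,K)=\sum_{j\in A}U_j^0-K\,\mathbb E\Big[\max_{j\in A}r_j\mathbb I\{D_j>\bar q_js_j\}\Big].$$
If a stock-out has positive probability, this expression tends to $-\infty$ as $K$ grows. No finite $\alpha$ then makes it accurate at all capacities.

Ties between demand and supply cause a separate difficulty. Take one product with $s=1$, demand uniform on $\{0,1\}$, and $(c,h,c^{\rm 3DP},v)=(2,0,3,5)$. Then $\bar q=1$ and $L^{\rm HGV}=2$ for all $K$. For $0<K\le1$, however, ordering $1-K$ units costs $2-K/2$. Thus $L^{\rm HGV}$ need not be a lower bound when ties have positive probability. Our results allow ties.

## 3. An Optimal Supermodular Bound under Arbitrary Dependence

We keep the shortfalls $Z_j^0$ exactly, and let each product pay a price $t_j$ for the extra shortfall caused by reducing its order. Define
$$I_j=\mathbb I\{D_j\ge\bar q_js_j\},\qquad\sigma_j=\mathbb E[s_jI_j],\qquad\gamma_j(t)=\min_{0\le q\le\bar q_j}\big\{a_j(q)+t\sigma_j(\bar q_j-q)\big\}.$$
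Our first bound is
$$L^*(A,K)=\max_{t\in\prod_{j\in A}[0,r_j]}\Bigg\{\sum_{j\in A}\gamma_j(t_j)+\mathbb E\Bigg[\max_{\lambda\ge\max_{j\in A}t_jI_j}\Big(\sum_{j\in A}\min\{r_j,\lambda\}Z_j^0-\lambda K\Big)\Bigg]\Bigg\},\tag{6}$$
where a maximum over no products is zero. Here $\lambda$ is the price of capacity in a given outcome. Problem (6) is a concave maximization. For a finite list of scenarios it is a linear program.

**THEOREM 1 (Supermodular Bound at Every Capacity).** *For every joint distribution satisfying Assumption 1 and every $K>0$:*

*i) The function $A\mapsto L^*(A,K)$ is supermodular.*

*ii) For every $A\subseteq\mathcal N$,*
$$U\big(A,(1+\kappa)K\big)\le L^*(A,K)\le U(A,K).$$

*iii) If $\mathbb P(D_j=\bar q_js_j)=0$ for all $j\in A$, then $L^*(A,K)\ge L^{\rm HGV}(A,K)$, and $U(A,K)-L^*(A,K)=o(K)$ as $K\downarrow0$.*

By part ii), the error vanishes both as $K\downarrow0$ and as $K\to\infty$. In between, (5) controls the predicted savings uniformly in $A$, $K$ and $n$.

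The factor has a simple interpretation. One copy of the capacity serves the original shortfalls, and $\kappa$ copies cover the order reductions. The next theorem shows that both terms are needed.

**THEOREM 2 (The Factor $1+\kappa$ Is Optimal).** *For every $\kappa>1$ and $1\le\alpha<1+\kappa$, there is an instance with parameter $\kappa$ in which no supermodular function is $\alpha$-accurate at capacity 1. The instance has full yields and the same unit costs for all products. Its demands can be chosen to be finitely supported, or to be continuous.*

Theorem 2 applies to all supermodular functions, whether or not they can be computed efficiently.

## 4. A Supermodular Bound for Independent Suppliers

The parameter $\kappa$ is large when service levels are high. The instances in Theorem 2, however, rely on coordinated shortfalls. We now limit that coordination.

**ASSUMPTION 2 (Independence Given a Common Shock).** *There is a random variable $W\in\{1,\dots,m\}$, with $\pi_w=\mathbb P(W=w)>0$, such that the pairs $(D_j,s_j)$ are independent given $W$.*

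Independent suppliers correspond to $m=1$, and the global-failure model in Section 7.5 of He et al. corresponds to $m=2$. The demand and yield of a single product may be dependent. The firm need not observe $W$.

The effective bandwidth of a random variable $X\in[0,1]$ is
$$\beta_\ell(X)=\frac1\ell\log_2\mathbb E\,2^{\ell X}\quad(\ell>0),\qquad\beta_0(X)=\mathbb EX.$$
Set
$$\ell(x)=\tfrac19[\log_2x]^+,\qquad T=1+\big\lceil\log_2\big(1+\tfrac19\log_2R\big)\big\rceil.$$

Fix $K>0$. A *plan* for product $j$ is a pair $(q,X)$. Here $q\in[0,\bar q_j]$ is the order, and $X$ is a $[0,1]$-valued measurable function of $(D_j,s_j,W)$ giving the requested fraction of capacity. The plan's cost, and its load at a price $\mu>0$, are
$$\mathrm{cost}_j(q,X)=a_j(q)+r_j\mathbb E[Z_j(q)-KX]^+,\qquad\mathrm{load}_j(X,\mu)=\sum_{w=1}^m\beta_{\ell(\pi_wr_j/\mu)}(X\mid W=w).$$
Define
$$\Phi_j(\mu)=\min_{(q,X)}\big\{\mathrm{cost}_j(q,X)+\mu K\,\mathrm{load}_j(X,\mu)\big\}.\tag{7}$$
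This is a convex problem involving one product. Its minimum is attained, since the objective is convex and continuous on a bounded closed convex subset of $\mathbb R\times L^2$. Our second bound is
$$L^{\rm eff}(A,K)=\sup_{\mu>0}\Big\{\sum_{j\in A}\Phi_j(\mu)-3mT\mu K\Big\}.\tag{8}$$

**THEOREM 3 (Accuracy under Conditional Independence).** *Under Assumptions 1 and 2, for every $K>0$ the function $A\mapsto L^{\rm eff}(A,K)$ is supermodular, and*
$$U\big(A,\,m(5T+13)K\big)\le L^{\rm eff}(A,K)\le U(A,K)\qquad\text{for all }A\subseteq\mathcal N.$$

For independent suppliers, the factor is 18 if $R=1$, at most 23 if $R\le512$, and at most 28 if $R\le2^{27}$. It does not depend on service levels or on the marginal distributions. We have not optimized these constants, but the dependence on $R$ cannot be removed altogether.

**PROPOSITION 1 (No Absolute Constant).** *For each integer $d\ge2$, there is an instance with independent suppliers and $R\le(5d)^{(d+1)^{d^d}}$ in which every supermodular function that is $\alpha$-accurate at capacity 1 has $\alpha>d/2$.*

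## 5. Choosing the Backup Set

Suppose that $L$ is $\alpha$-accurate at $K$. Then any minimizer $\hat A$ of $\sum_{j\notin A}B_j+L(A)$ satisfies $F(\hat A,\alpha K)\le\min_AF(A,K)$. We next give guarantees that do not require exact minimization.

Under arbitrary dependence, we apply the distorted greedy method of Harshaw et al. (2019) to $L^*$.

**PROPOSITION 2 (Selection under Arbitrary Dependence).** *Under Assumption 1, for any $K>0$, $O(n^2)$ evaluations of $L^*(\cdot,K)$ suffice to find a set $\hat A$ such that*
$$F\big(\hat A,(1+\kappa)K\big)\le F(A,K)+G(A,K)/e\qquad\text{for all }A\subseteq\mathcal N.$$

Under Assumption 2, a search over the price $\mu$ avoids the loss $G/e$. We treat dedicated backup as one more plan, with cost $B_j$ and load zero. At price $\mu$, each product chooses a plan attaining $\min\{\Phi_j(\mu),B_j\}$ and *records* that plan's load at $\mu$. Let $b(\mu)$ be the sum of the recorded loads.

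**Algorithm 1 (Price Search).** Given $\varepsilon>0$, set
$$b^*=m(3T+1),\qquad\theta=\frac{6T+2}{6T+1},\qquad\mu_k=\frac{\theta^k\varepsilon}{b^*K}\quad(k=0,1,\dots).$$

1. If $b(\mu_0)<b^*$, keep the plans chosen at $\mu_0$ and go to Step 4.
2. Bisect on $k$ to find consecutive prices $\mu<\mu'$ with $b(\mu)\ge b^*>b(\mu')$.
3. Start from the plans chosen at $\mu'$. Replace them one at a time by those chosen at $\mu$, until the recorded loads sum to at least $b^*$.
4. Return the set $\hat A$ of products that do not use dedicated backup.

**THEOREM 4 (Selection under Conditional Independence).** *Under Assumptions 1 and 2, for any $K,\varepsilon>0$, Algorithm 1 returns a set $\hat A$ with*
$$F\big(\hat A,\,m(5T+13)K\big)\le\min_AF(A,K)+\varepsilon.$$
*It solves the $n$ single-product problems (7) at $O\big(\log T+\log\log(4+\sum_jU_j^0/\varepsilon)\big)$ prices.*

These guarantees exclude the price of the extra printers. Suppose that capacity costs $C(K)$ and that $K^*>0$ is optimal. With $\alpha=m(5T+13)$, Theorem 4 at $K^*$ gives a total cost within $C(\alpha K^*)-C(K^*)+\varepsilon$ of the optimum.

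## 6. Conclusion

Under arbitrary dependence, the best capacity factor that a supermodular bound can guarantee is exactly $1+\kappa$. For independent suppliers, the dependence on $\kappa$ disappears. By Proposition 1 and Theorem 3, the best factor in that case lies between $\Omega(\log\log\log R/\log\log\log\log R)$ and $O(\log\log R)$. Its exact order, and the best constant for equal margins, remain open.

## Appendix A: Omitted Proofs

### A.1. Background Results

We first collect elementary facts about (1) and (2). The knapsack duality, the bound on orders and the convexity in $K$ also appear in He et al. (2025).

**LEMMA 1 (Recourse and Savings).** *For $z,z'\ge0$ and $K,K'>0$:*

*a) $\displaystyle\psi_K(z)=\max_{\lambda\ge0}\Big\{\sum_j\min\{r_j,\lambda\}z_j-\lambda K\Big\}=\int_0^\infty\Big[\sum_{j:r_j>t}z_j-K\Big]^+dt.$*

*b) $\psi_K(z)\le\psi_K(z')+\sum_jr_j[z_j-z_j']^+$.*

*c) $\psi_{K+K'}(z+z')\le\psi_K(z)+\psi_{K'}(z')$ and $\psi_K(z+z')\ge\psi_K(z)+\psi_K(z')$.*

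*d) $\psi_K(z)=\sum_jr_j[z_j-K]^++K\psi_1\big((\min\{z_j/K,1\})_j\big)$.*

*e) In (2), we may require $q_j\le\bar q_j$. The function $G$ is nondecreasing in $A$, is nondecreasing and concave in $K$, and has $G(A,0)=0$.*

*Proof.* The first formula in a) is the Lagrangian dual of (1). Its objective equals $\int_0^\lambda(\sum_{r_j>t}z_j-K)\,dt$. The integrand is nonincreasing in $t$, which gives the second formula.

Part b) and the first inequality in c) follow from the dual formula. The second inequality in c) follows from the integral, since $[x+x'-K]^+\ge[x-K]^++[x'-K]^+$ for $x,x'\ge0$. Part d) follows by rescaling, because every feasible $y$ in (1) has $y_j\le K$.

By b), lowering an order $q_j>\bar q_j$ to $\bar q_j$ changes the objective of (2) by at most $u_j(\bar q_j)-u_j(q_j)\le0$. Likewise, adding product $j$ with order $\bar q_j$ raises it by at most $U_j^0$. The objective is jointly convex in $(q,K)$ and nonincreasing in $K$. At $K=0$ it equals $\sum_{j\in A}u_j(q_j)$. This proves e). ∎

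We also need an exchange inequality. Let $L$ be supermodular and $\alpha$-accurate at $K$, and put $f(A)=\sum_{j\in A}U_j^0-L(A)$. Then $f$ is submodular, $f(\emptyset)=0$, and $G(A,K)\le f(A)\le G(A,\alpha K)$. For any sets $S$ and $H$, submodularity and Lemma 1e) give
$$\sum_{j\in H}\big[f(S\cup\{j\})-f(S)\big]\ge f(S\cup H)-f(S)\ge G(H,K)-f(S).\tag{9}$$
In particular, if $H\ne\emptyset$, then some $j\in H$ satisfies
$$f(S\cup\{j\})\ge\Big(1-\frac1{|H|}\Big)f(S)+\frac{G(H,K)}{|H|}.\tag{10}$$

### A.2. Proofs from Section 3

*Proof of Theorem 1.* We begin by showing that
$$\sigma_j\ge1/\kappa\qquad\text{and}\qquad\gamma_j(t)=a_j(\bar q_j)\ \text{ for all }t\ge r_j.\tag{11}$$
If $\bar q_j=0$, then $\sigma_j=\mathbb Es_j$ and both claims are immediate. Otherwise, by dominated convergence, the left derivative of $\mathbb EZ_j$ at $\bar q_j$ is $-\sigma_j$. We have
$$u_j(q)=(c_j+h_j)q\,\mathbb Es_j-h_j\mathbb ED_j+(v_j+h_j)\mathbb EZ_j(q).$$
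Writing $\partial_-$ for the left derivative, optimality of $\bar q_j$ gives
$$0\ge\partial_-u_j(\bar q_j)=(c_j+h_j)\mathbb Es_j-(v_j+h_j)\sigma_j=\partial_-a_j(\bar q_j)-r_j\sigma_j.$$
The middle expression yields $\sigma_j\ge1/\kappa$. The last shows that, for $t\ge r_j$, the convex function minimized in $\gamma_j(t)$ is nonincreasing on $[0,\bar q_j]$. This proves (11).

**Part i).** Let $t$ and $t'$ attain (6) for $A$ and $A'$, and extend them by zeros. Use the componentwise maximum $t\vee t'$ for $A\cup A'$ and the minimum $t\wedge t'$ for $A\cap A'$. The total of the $\gamma_j$ terms over the two sets is unchanged.

Fix an outcome, and let $\lambda,\lambda'$ attain the two original inner maxima. Then $\lambda\vee\lambda'$ is feasible for the union and $\lambda\wedge\lambda'$ is feasible for the intersection. With these choices, the total of the capacity terms is unchanged. So is the total of the terms $\min\{r_j,\cdot\}Z_j^0$ for each $j\in A\cap A'$. For a product in exactly one of the two sets, that term can only increase. Taking expectations proves supermodularity.

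**Part ii), right inequality.** Fix a feasible $t$ and orders $q_j\le\bar q_j$. In every outcome,
$$Z_j(q_j)\ge Z_j^0+(\bar q_j-q_j)s_jI_j.$$
Every $\lambda$ feasible in (6) satisfies $\min\{r_j,\lambda\}I_j\ge t_jI_j$. Lemma 1a) therefore gives
$$\psi_K\big((Z_j(q_j))_{j\in A}\big)\ge\sum_{j\in A}\min\{r_j,\lambda\}Z_j^0-\lambda K+\sum_{j\in A}t_j(\bar q_j-q_j)s_jI_j.$$
Maximize over $\lambda$, take expectations and add $\sum_{j\in A}a_j(q_j)$. Since $a_j(q_j)+t_j\sigma_j(\bar q_j-q_j)\ge\gamma_j(t_j)$, the objective of (2) at $q$ is at least the objective of (6) at $t$.

**Part ii), left inequality.** Let $\hat q$ solve the convex program
$$\min\Big\{\sum_{j\in A}a_j(q_j):\ 0\le q_j\le\bar q_j,\ \sum_{j\in A}\sigma_j(\bar q_j-q_j)\le K\Big\}.$$
The coupling constraint is slack at $q=\bar q$. By strong duality, some $\mu\ge0$ satisfies
$$\sum_{j\in A}a_j(\hat q_j)=\sum_{j\in A}\gamma_j(\mu)-\mu K.$$
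In (6), choose $t_j=\min\{\mu,r_j\}$, so that $\gamma_j(t_j)=\gamma_j(\mu)$ by (11).

Write $Z^0=(Z_j^0)_{j\in A}$. In each outcome, let $\lambda^0$ attain the dual formula for $\psi_K(Z^0)$. The price $\lambda^0\vee\mu$ is feasible in (6) and lies between $\lambda^0$ and $\lambda^0+\mu$. Its inner objective is thus at least $\psi_K(Z^0)-\mu K$. Hence
$$L^*(A,K)\ge\sum_{j\in A}a_j(\hat q_j)+\mathbb E\,\psi_K(Z^0).\tag{12}$$

By (11) and $s_j\le1$, the additional shortfalls satisfy, in every outcome,
$$\sum_{j\in A}\big(Z_j(\hat q_j)-Z_j^0\big)\le\sum_{j\in A}(\bar q_j-\hat q_j)\le\kappa K.$$
They are nonnegative and fit entirely within capacity $\kappa K$. Lemma 1c) now gives $\psi_{(1+\kappa)K}((Z_j(\hat q_j))_{j\in A})\le\psi_K(Z^0)$. The right side of (12) is therefore at least $U(A,(1+\kappa)K)$.

**Part iii).** In (6), take $t_j=r_j$ and $\lambda=\max_{j\in A}r_jI_j$. Since $Z_j^0>0$ implies $I_j=1$, (11) gives
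$$L^*(A,K)\ge\sum_{j\in A}U_j^0-K\,\mathbb E\max_{j\in A}r_jI_j.$$
Without ties, the right side is $L^{\rm HGV}(A,K)$.

Ordering $\bar q$ and printing only the best single product shows that $G(A,K)\ge\mathbb E\max_{j\in A}r_j\min\{Z_j^0,K\}$. Thus, without ties,
$$0\le\frac{U(A,K)-L^*(A,K)}K\le\mathbb E\max_{j\in A}r_j\mathbb I\{Z_j^0>0\}-\mathbb E\max_{j\in A}r_j\min\{Z_j^0/K,1\}.$$
The right side tends to zero as $K\downarrow0$ by dominated convergence. ∎

*Proof of Theorem 2.* Choose integers $d>k\ge1$ such that $\nu=d/k$ satisfies $\alpha-1<\nu<\kappa$. Next choose integers $J\ge1$ and $M\ge\kappa$ so large that
$$\Big(1-\frac1M\Big)\Big(1-\Big(1-\frac1d\Big)^J\Big)\nu>\alpha-1.\tag{13}$$
Put $P=\nu^{-J}/M$, and choose $g>0$ with $g\le(\kappa-\nu)P$ and $(1-g)\nu>1$.

**The instance.** Every product has
$$s_j=1,\qquad c_j=1,\qquad h_j=0,\qquad c_j^{\rm 3DP}=(1-g)\nu,\qquad v_j=\kappa,$$
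and a common $c_j^{\rm DB}$ strictly between $1$ and $(1-g)\nu$. The parameter in (3) is $\kappa$. The common margin $r$ exceeds $\kappa-\nu$, so $rP\ge g$.

The products form blocks $H_0,\dots,H_J$, whose demand vectors are independent.

- For $i\ge1$, block $H_i$ has $d$ products. A uniformly random set of $k$ of them have demand $1/k$, and the rest have demand zero.
- Block $H_0$ has $M$ products. One uniformly random product has demand 1, and the rest have demand zero.

For $j\in H_i$ with $i\ge1$, write $q_j=1/k-x_j$ with $0\le x_j\le1/k$. Then
$$u_j(q_j)=1/k+(\kappa/\nu-1)x_j,\qquad a_j(q_j)=1/k-gx_j.$$
Orders above $1/k$ only add cost. Hence $\bar q_j=1/k$ and $U_j^0-a_j(q_j)=gx_j$. For $j\in H_0$, the inequality $M\ge\kappa$ gives $\bar q_j=0$ and $U_j^0-a_j(0)=r/M$.

Total demand in each block is always 1. Ordering nothing therefore shows that
$$G(H_i,1)\ge g\nu\quad(i\ge1),\qquad G(H_0,1)\ge r.\tag{14}$$

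Now let $S$ contain exactly one product from each block. With probability $P$, all its products have positive demand. The total shortfall is then $1+\xi$, where $\xi=\sum_{j\in S\setminus H_0}x_j$. By Lemma 1e) and $rP\ge g$,
$$G(S,\alpha)\le\frac rM+\sup_{\xi\ge0}\big\{g\xi-rP[1+\xi-\alpha]^+\big\}\le\frac rM+g(\alpha-1).\tag{15}$$

**The contradiction.** Suppose that a supermodular function is $\alpha$-accurate at capacity 1, and define $f$ as in Section A.1. Starting from the empty set, apply (10) to $H_1,\dots,H_J$ and finally to $H_0$. By (14), this produces a set $S$ with one product from each block and
$$f(S)\ge\Big(1-\frac1M\Big)\Big(1-\Big(1-\frac1d\Big)^J\Big)g\nu+\frac rM.$$
By (13) and (15), this exceeds $G(S,\alpha)$, a contradiction.

**Continuous demands.** Add independent uniform noise on $[0,\eta]$ to each demand. This leaves $\kappa$ unchanged, and each $U(A,K)$ converges to its original value as $\eta\downarrow0$. If $\alpha$-accurate supermodular functions existed along a sequence $\eta\downarrow0$, a subsequence would converge to one for the original instance. Hence none exists for small $\eta$. ∎

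### A.3. Proofs from Section 4

**LEMMA 2 (Changing the Exponent).** *If $X\in[0,1]$ and $0\le\ell'\le\ell$, then*
$$\beta_{\ell'}(X)\le\beta_\ell(X)\le2^{\ell-\ell'}\beta_{\ell'}(X).$$
*Consequently, $\mathrm{load}_j(X,\mu)$ is nonincreasing in $\mu$, while $\mu\,\mathrm{load}_j(X,\mu)$ and $\Phi_j(\mu)$ are nondecreasing.*

*Proof.* Let $\varphi(u)=\mathbb E[X2^{uX}]/\mathbb E\,2^{uX}$, so that $\beta_\ell(X)=\int_0^1\varphi(t\ell)\,dt$. The derivative $\varphi'(u)$ is $\ln2$ times the variance of $X$ under the tilted law. Since $X^2\le X$, we have $0\le\varphi'\le(\ln2)\varphi$. Thus $\varphi(t\ell')\le\varphi(t\ell)\le2^{\ell-\ell'}\varphi(t\ell')$ for $t\in[0,1]$. Integrating proves the display.

For $\mu\le\mu'$ and $\rho>0$, we have $0\le\ell(\rho/\mu)-\ell(\rho/\mu')\le\log_2(\mu'/\mu)$. The remaining claims follow. ∎

Write $\psi_K^\rho$ for (1) with margins $\rho$ in place of $r$.

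**LEMMA 3 (Overflow with Unequal Margins).** *Let $Y_j\in[0,1]$ be finitely many independent random variables. Let $\mu>0$ and $\rho_j>0$, with $\max_j\rho_j\le R\min_j\rho_j$, and put $\ell_j=\ell(\rho_j/\mu)$.*

*a) We have*
$$\sum_{j:\rho_j<\mu}\rho_j\mathbb EY_j+\mu\sum_{j:\rho_j\ge\mu}\beta_{\ell_j}(Y_j)\le\mathbb E\,\psi_1^\rho(Y)+3T\mu.$$

*b) If $\sum_j\beta_{\ell_j}(Y_j)\le b$ and $b\ge4$, then $\mathbb E\,\psi^\rho_{1.5b+10}(Y)\le\mu/2$.*

*Proof.* **Part a).** Assign $j$ to class $\lceil\log_2\max\{\ell_j,1\}\rceil$. The exponents $\ell_j$ differ by at most $\frac19\log_2R$. Hence the numbers $\max\{\ell_j,1\}$ lie within a ratio of $1+\frac19\log_2R$, and at most $T$ classes are nonempty. By the superadditivity in Lemma 1c), it suffices to prove the inequality for each class with $3\mu$ in place of $3T\mu$.

In class 0, we have $\ell_j\le1$. If $\rho_j\ge\mu$, Lemma 2 gives
$$\mu\beta_{\ell_j}(Y_j)\le\mu2^{\ell_j}\mathbb EY_j\le\min\{\rho_j,2\mu\}\mathbb EY_j.$$
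If $\rho_j<\mu$, then $\rho_j=\min\{\rho_j,2\mu\}$. Lemma 1a) with $\lambda=2\mu$ settles this class.

In class $i\ge1$, put $\ell=2^i\ge2$. Then $\ell/2<\ell_j\le\ell$, and
$$\rho_j=\mu2^{9\ell_j}\ge\mu2^{4.5\ell}\ge8\mu2^{3\ell}.$$
Each $\beta_\ell(Y_j)$ is at most 1. We can therefore split the class into groups whose total $\beta_\ell$ lies in $[3,4)$, and a remainder whose total is below 3.

Let $S$ be the sum of the variables in one group, and let $Q=\mathbb E\,2^{\ell S}\ge2^{3\ell}$. We use a standard first-passage argument. On the event $S>2$, condition on the first index at which the partial sum exceeds 2. That partial sum is at most 3. The later terms are independent of the conditioning event, and the exponential moment of their sum is at most $Q$. Hence
$$Q\le2^{2\ell}+2^{3\ell}Q\,\mathbb P(S>2),$$
which gives $\mathbb P(S>2)\ge2^{-3\ell}(1-2^{-\ell})\ge\frac34\,2^{-3\ell}$.

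When $S>2$, at least one unit is left unprinted. The expected value of $\psi_1^\rho$ on this group is thus at least $6\mu$. By Lemma 2, the group contributes less than $4\mu$ to the left side of a), and the remainder contributes less than $3\mu$. Superadditivity completes the proof of a).

**Part b).** Let $K'=1.5b+10$ and $S_t=\sum_{\rho_j>t}Y_j$. We bound the integral in Lemma 1a). Since $e\ln2>7/4$, we have $[x]^+\le\frac47\,2^{\ell x}$ for all real $x$ and all $\ell\ge1$.

For every $t$,
$$\mathbb E\,2^{S_t}\le\prod_j(1+\mathbb EY_j)\le e^b\le2^{1.5b}.$$
Hence $\mathbb E[S_t-K']^+\le\frac47\,2^{-10}$.

For $t>2^9\mu$, take $\ell=\ell(t/\mu)>1$. Every term of $S_t$ has $\ell_j\ge\ell$, so $\mathbb E\,2^{\ell S_t}\le2^{\ell b}$. Since $K'-b\ge12$,
$$\mathbb E[S_t-K']^+\le\tfrac47\,2^{-12\ell}=\tfrac47(t/\mu)^{-4/3}.$$
Combining the two estimates gives
$$\mathbb E\,\psi_{K'}^\rho(Y)\le\frac47\Big(2^{-10}\cdot2^9\mu+\mu\int_{2^9}^\infty x^{-4/3}dx\Big)=\frac47\Big(\frac12+\frac38\Big)\mu=\frac\mu2.\qquad∎$$

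The next lemma supplies the policies for both Theorem 3 and Theorem 4.

**LEMMA 4 (From a Price to a Policy).** *Suppose that Assumptions 1 and 2 hold, and allow $B_j\in[0,\infty]$. Let $\Psi_j=\min\{\Phi_j,B_j\}$, $\alpha=m(5T+13)$ and*
$$\Lambda=\sup_{\mu>0}\Big\{\sum_j\Psi_j(\mu)-3mT\mu K\Big\}.$$
*Then Algorithm 1 returns a set with $F(\hat A,\alpha K)\le\Lambda+\varepsilon$. The same holds on any subset of the products, with $T$ unchanged.*

*Proof.* The plan $(\bar q_j,0)$ shows that $\Psi_j\le U_j^0$. Costs are nonnegative, so $\mu Kb(\mu)\le\sum_jU_j^0$. It follows that
$$b(\mu_k)<b^*\qquad\text{whenever }\theta^k>\sum_jU_j^0/\varepsilon.\tag{16}$$
Bisection can thus maintain a lower endpoint with $b\ge b^*$ and an upper endpoint with $b<b^*$. It does not require $b$ to be monotone.

Consider any plans whose total load at some price $p$ is at most $b^*+m=m(3T+2)$. Let $\hat A$ be the products that do not use dedicated backup, with plans $(q_j,X_j)$. Given $W=w$, the $X_j$ are independent. Since $1.5m(3T+2)+10\le\alpha$, Lemma 3b) with $\rho_j=\pi_wr_j$ gives
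$$\pi_w\,\mathbb E[\psi_\alpha(X)\mid W=w]\le p/2.$$
Sum over $w$, use $\psi_{\alpha K}(KX)=K\psi_\alpha(X)$, and apply Lemma 1b) with $z'=KX$. This gives
$$F(\hat A,\alpha K)\le\sum_j\mathrm{cost}_j+mpK/2,\tag{17}$$
where $\mathrm{cost}_j=B_j$ for a dedicated backup.

If the algorithm keeps the plans from Step 1, then $\sum_j\mathrm{cost}_j\le\sum_j\Psi_j(\mu_0)\le\Lambda+3mT\mu_0K$. Applying (17) at $p=\mu_0$ gives $F(\hat A,\alpha K)\le\Lambda+\varepsilon$.

Otherwise, let $b_j$ be the recorded loads after Step 3. Every load lies in $[0,m]$, so $b^*\le\sum_jb_j\le b^*+m$. By Lemma 2, the loads of these plans at $\mu'$ are at most the recorded ones. Thus (17) applies at $p=\mu'$.

Each plan is optimal at some price $p_j\in\{\mu,\mu'\}$. Since $\Psi_j$ is nondecreasing,
$$\mathrm{cost}_j=\Psi_j(p_j)-p_jKb_j\le\Psi_j(\mu')-\mu Kb_j.$$
Our choice of $\theta$ gives $b^*\mu=m(3T+\frac12)\mu'$. Therefore
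$$\sum_j\mathrm{cost}_j\le\Lambda+3mT\mu'K-b^*\mu K=\Lambda-m\mu'K/2,$$
and (17) gives $F(\hat A,\alpha K)\le\Lambda$.

The argument uses $R$ only as an upper bound on the ratio of margins, so it applies to any subset of the products. ∎

*Proof of Theorem 3.* **Supermodularity.** Take sets $A,A'$ and prices $\mu,\mu'$. Since each $\Phi_j$ is nondecreasing,
$$\sum_{j\in A}\Phi_j(\mu)+\sum_{j\in A'}\Phi_j(\mu')\le\sum_{j\in A\cup A'}\Phi_j(\mu\vee\mu')+\sum_{j\in A\cap A'}\Phi_j(\mu\wedge\mu').$$
Subtract $3mTK(\mu+\mu')$ from both sides and take suprema.

**Right inequality.** Fix $\mu>0$ and orders $q_j\le\bar q_j$ for $j\in A$. Put
$$Y_j=\min\{Z_j(q_j)/K,1\},\qquad X_j=Y_j\,\mathbb I\{\pi_Wr_j\ge\mu\}.$$
Evaluating (7) at the plan $(q_j,X_j)$ gives
$$\begin{aligned}\Phi_j(\mu)\le{}&a_j(q_j)+r_j\mathbb E[Z_j(q_j)-K]^++K\sum_{w:\,\pi_wr_j<\mu}\pi_wr_j\,\mathbb E[Y_j\mid W=w]\\&+\mu K\sum_{w:\,\pi_wr_j\ge\mu}\beta_{\ell(\pi_wr_j/\mu)}(Y_j\mid W=w).\end{aligned}$$
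Sum over $j\in A$, and apply Lemma 3a) in each state with $\rho_j=\pi_wr_j$. We obtain
$$\sum_{j\in A}\Phi_j(\mu)-3mT\mu K\le\sum_{j\in A}\Big(a_j(q_j)+r_j\mathbb E[Z_j(q_j)-K]^+\Big)+K\,\mathbb E\,\psi_1(Y).$$
By Lemma 1d), the right side is the objective of (2). Minimize over $q$ and take the supremum over $\mu$.

**Left inequality.** Apply Lemma 4 to the products in $A$, with every $B_j=\infty$. Then $\hat A=A$ and $\Lambda=L^{\rm eff}(A,K)$. Let $\varepsilon\downarrow0$. ∎

*Proof of Proposition 1.* Take the complete $d$-ary tree of depth $d$, and number its leaves $1,\dots,d^d$ from left to right. Create one product for each node $j$ other than the root. Let the leaves in its subtree be $i_j,\dots,i_j'$. With $\eta=1/(5d)$, set
$$p_j=\eta^{(d+1)^{i_j-1}},\qquad r_j=\eta^{-(d+1)^{i_j'}}.$$
Demands are independent Bernoulli variables with means $p_j$. Let $s_j=1$, $h_j=0$, $c_j=2$, $c_j^{\rm DB}=3$, $c_j^{\rm 3DP}=1/p_j$ and $v_j=1/p_j+r_j$. The stated bound on $R$ holds.

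Since $r_jp_j>1$, we have $v_jp_j>2$, so $\bar q_j=1$ and $U_j^0=2$. Also, $a_j(1-x)=2-x$. Hence
$$G(A,K)=\max_{x\in[0,1]^A}\Big\{\sum_{j\in A}x_j-\mathbb E\,\psi_K\big((x_jD_j)_{j\in A}\big)\Big\}.$$

Let $H$ be the set of children of a node, ordered from left to right. If $j$ precedes $j'$ in $H$, then $i_{j'}-1\ge i_j'$, so $r_jp_{j'}\le1$. Take $x=1$ and print the rightmost product that has positive demand. The expected lost margin is at most $\sum_{j<j'}r_jp_jp_{j'}\le\binom d2\eta\le d/10$. Thus $G(H,1)\ge0.9d$.

Let $S$ be the $d$ products on the path to a leaf $i$. All of them have positive demand with probability at least $\eta^{d(d+1)^{i-1}}$, and their margins are at least $\eta^{-(d+1)^i}$. The product of these two bounds exceeds 1. Therefore
$$G(S,\alpha)\le\sup_{\xi\ge0}\big\{\xi-[\xi-\alpha]^+\big\}=\alpha.$$

Given an $\alpha$-accurate supermodular function, define $f$ as in Section A.1. Apply (10) a total of $d$ times, first to the children of the root and then to the children of the node last selected. This produces a path $S$ with
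$$\alpha\ge f(S)\ge0.9d\big(1-(1-1/d)^d\big)>d/2.\qquad∎$$

### A.4. Proofs from Section 5

*Proof of Proposition 2.* We follow the analysis of Harshaw et al. (2019), using (9) to compare directly with the true savings. Put
$$f(S)=\sum_{j\in S}U_j^0-L^*(S,K),\qquad\Delta_j=[U_j^0-B_j]^+,\qquad\Delta(S)=\sum_{j\in S}\Delta_j.$$
Let $\omega_n=1$ and $\omega_{i-1}=(1-1/n)\omega_i$. Start from $S_0=\emptyset$. At step $i=1,\dots,n$, find the product $j$ with the largest score
$$\omega_i\big[f(S_{i-1}\cup\{j\})-f(S_{i-1})\big]-\Delta_j.$$
Add it to form $S_i$ if its score is positive, and otherwise set $S_i=S_{i-1}$.

Fix any set $A$. The positive part of the largest score is at least $1/n$ times the sum of the scores over $A$. By (9), it is at least
$$\frac1n\Big(\omega_i\big[G(A,K)-f(S_{i-1})\big]-\Delta(A)\Big).$$
Since $\omega_i-\omega_{i-1}=\omega_i/n$, the potential $\omega_if(S_i)-\Delta(S_i)$ increases at step $i$ by at least $(\omega_iG(A,K)-\Delta(A))/n$. Summing over $i$ gives
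$$f(S_n)-\Delta(S_n)\ge(1-1/e)G(A,K)-\Delta(A).\tag{18}$$

Let $F_0=\sum_j\min\{U_j^0,B_j\}$ and $A_0=\{j:\Delta_j=0\}$. For every set $S$ and capacity $K'$,
$$F(S,K')\ge F_0+\Delta(S)-G(S,K'),$$
with equality if $S\supseteq A_0$. Return $\hat A=S_n\cup A_0$. By Lemma 1e), Theorem 1ii) and (18),
$$F\big(\hat A,(1+\kappa)K\big)\le F_0+\Delta(S_n)-f(S_n)\le F_0+\Delta(A)-(1-1/e)G(A,K)\le F(A,K)+G(A,K)/e.\qquad∎$$

*Proof of Theorem 4.* For every set $A$ and price $\mu$,
$$\sum_j\Psi_j(\mu)\le\sum_{j\notin A}B_j+\sum_{j\in A}\Phi_j(\mu).$$
Theorem 3 therefore gives $\Lambda\le\sum_{j\notin A}B_j+L^{\rm eff}(A,K)\le F(A,K)$, and Lemma 4 proves the cost guarantee.

By (16), the bisection ranges over $O\big(T\log(2+\sum_jU_j^0/\varepsilon)\big)$ indices. It evaluates logarithmically many of them, which gives the stated number of prices. ∎
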